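# Three Bits per Pass: The Exact Rate of a Decomposition Method for Well-Conditioned Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition method of $SVM^{light}$ converges linearly, but its true rate has not been known even for kernel matrices near the identity. There, existing bounds reduce the objective error by at best a factor $\exp(-1)$ per pass over the free variables. We prove that the worst-case factor tends to $1/8$ as the condition number tends to one. The upper bound is uniform in the problem size, and covers SMO and all working sets that are small relative to the problem. For equidistant data we also find the exact iteration count of SMO, which is governed by the binary expansion of the class proportion.

# 1 Introduction

Let $x_1,\ldots,x_l$ be training vectors with labels $y_i=\pm1$ and kernel matrix $K$. A support vector machine (SVM) is trained by solving

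$$\begin{aligned}\min_\alpha\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\ \text{subject to}\quad & 0\le\alpha_i\le C,\ i=1,\ldots,l,\qquad y^T\alpha=0,\end{aligned}\tag{1.1}$$

where $Q_{ij}=y_iy_jK_{ij}$ and $e$ is the all-ones vector. A decomposition method changes at most $q$ variables in an iteration. We study the method of $SVM^{light}$ (Joachims, 1998). For $q=2$ it is SMO (Platt, 1998) with the maximal violating pair (Keerthi et al., 2001).

Lin (2001) proved that this method converges linearly, and added two observations. His bound is most favourable when $K$ approaches the identity. Also, on three equidistant points the objective error is multiplied by exactly $1/4$ in each iteration. This suggests a question: what is the true rate for a well-conditioned kernel on many points, and what does the three-point example say about it?

Let $n$ be the number of variables strictly between their bounds at the optimum, and call $n/q$ iterations a *pass*. The example has the factor $4^{-3/2}=1/8$ per pass. For large $n$, the best known bound gives only $\exp(-1)\approx0.37$, and as a bound on a single iteration it cannot be improved.

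We show that in the long run the example gives the correct value. If the condition number is at most $1+\epsilon$, the asymptotic factor per pass is at most

$$\tfrac18+O\big(\epsilon\log(2+1/\epsilon)\big)\quad\text{for }q=2,\qquad\quad \tfrac18+O\big(\sqrt\epsilon+(q/n)^{1/3}\big)\quad\text{for every }q.$$

Throughout the paper, the constants in $O(\cdot)$ are absolute. The value $1/8$ is sharp, and for $q=2$ the error term is sharp up to its logarithm.

Section 2 describes the method and Section 3 reviews earlier results. Section 4 proves the upper bounds. Section 5 discusses when they apply and counts the iterations from $\alpha=0$ on equidistant data. Section 6 gives the lower bounds, and Section 7 relates the proof to other work.

# 2 The Method of $SVM^{light}$

For a feasible $\alpha$, let

$$\begin{aligned}I_{up}(\alpha)&=\{i\mid \alpha_i<C,\ y_i=1\ \text{ or }\ \alpha_i>0,\ y_i=-1\},\\ I_{low}(\alpha)&=\{i\mid \alpha_i<C,\ y_i=-1\ \text{ or }\ \alpha_i>0,\ y_i=1\}.\end{aligned}$$

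A pair $(i,j)\in I_{up}\times I_{low}$ is *violating* if its *violation* $-y_i\nabla f(\alpha)_i+y_j\nabla f(\alpha)_j$ is positive. The point $\alpha$ is optimal exactly when no pair is violating.

Let $q$ be even. At iteration $k$, list $I_{up}(\alpha^k)$ as $i_1,i_2,\ldots$ in decreasing order of $-y_i\nabla f(\alpha^k)_i$, and list $I_{low}(\alpha^k)$ as $j_1,j_2,\ldots$ in increasing order. Ties may be broken arbitrarily. The working set $B_k$ is the union of the violating pairs among $(i_1,j_1),\ldots,(i_{q/2},j_{q/2})$. The next iterate minimizes $f$ over the feasible points that agree with $\alpha^k$ outside $B_k$. We call $B_k$ *full* if $|B_k|=q$.

We measure the asymptotic rate by

$$\rho=\limsup_{k\to\infty}\big(f(\alpha^k)-f(\alpha^*)\big)^{1/k},$$

where $\alpha^*$ is optimal and $\rho=0$ if the method terminates. The factor per pass is $\rho^{n/q}$.

# 3 Existing Convergence Results

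The following result is from Lin (2001, Section 4), and builds on Lin (2002). We use only its first conclusion.

**Theorem 1** *Suppose that $K$ is positive definite, and that the optimum $\alpha^*$ and its multiplier $b^*$ satisfy $\nabla f(\alpha^*)_i+b^*y_i\ne0$ whenever $\alpha_i^*\in\{0,C\}$. Let $F=\{i\mid0<\alpha_i^*<C\}$, and suppose that the method does not terminate. Then, from some iteration on:*

1. *The variables outside $F$ stay at their optimal values, and the method acts on those in $F$ as if they had no bounds.*
2. *Each iteration multiplies $f(\alpha^k)-f(\alpha^*)$ by at most a constant $c<1$.*

For $K=I$, Lin's constant is $c=1-1/(2n)$, where $n=|F|$. Linear convergence was extended to other selection rules by Chen et al. (2006), and to degenerate problems by List and Simon (2009).

The best constant we know for $q=2$ is due to Ramesh et al. (2023). For problems with only the equality constraint they obtain $1-2\mu_1/L_2$. Here $\mu_1$ is a Polyak–Łojasiewicz constant in the 1-norm and $L_2$ is a two-coordinate Lipschitz constant. For $K=I$ and even $n$ this equals $1-2/n$, or about $\exp(-1)$ per pass. One iteration attains it when the error has $n/2$ entries $1$ and $n/2$ entries $-1$. A better rate must therefore come from the interaction of many iterations.

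For $K=I$ and $q=2$, the method replaces the largest and the smallest of $n$ numbers by their average. Chatterjee et al. (2022) study the same process with random pairs, where the expected factor is $1-1/(n-1)$ per step. In 2006 McKay asked about repeatedly averaging the two farthest points of a planar set. In answer, Moulton (2008) announced sharp asymptotic bounds on the diameter in general Euclidean spaces. We know that work only from its abstract, and our elementary Theorem 2 may overlap with it. Our main result, Theorem 3, concerns general kernels, where an iteration moves all $n$ numbers and is no longer an averaging step.

# 4 Main Results on the Rate of Convergence

**Assumption 1** *The hypotheses of Theorem 1 hold, and $q\le n$.*

**Assumption 2** *There are $\mu>0$ and $\kappa=1+\epsilon\ge1$ such that*

$$\mu\|\beta\|^2\le\beta^TK_{FF}\beta\le\kappa\mu\|\beta\|^2\quad\text{whenever }e^T\beta=0.$$

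The condition number of $K$ is always an admissible $\kappa$. The case $\kappa=1$ means that the $n$ points are equidistant in feature space.

We count iterations from the point at which Theorem 1 applies. With $\Pi=I-ee^T/n$, define

$$\beta^k_i=y_i(\alpha_i^*-\alpha_i^k)\ \ (i\in F),\qquad H=\mu^{-1}\Pi K_{FF}\Pi+ee^T/n,\qquad v^k=H\beta^k.$$

Then $I\preceq H\preceq\kappa I$ and $e^T\beta^k=e^Tv^k=0$. On $F$, the numbers $-y_i\nabla f(\alpha^k)_i=b^*+(K_{FF}\beta^k)_i$ differ from $\mu v_i^k$ by a common constant. Moreover,

$$E_k\equiv(\beta^k)^TH\beta^k=\frac2\mu\big(f(\alpha^k)-f(\alpha^*)\big).$$

The method therefore takes the following form, which we call the *reduced problem*. The set $B_k$ consists of the largest and smallest entries of $v^k$, as in Section 2. Then $\beta^{k+1}=\beta^k-d^k$, where $d^k$ minimizes $E_{k+1}$ among vectors supported on $B_k$ with zero sum. Put

$$\Delta_k=E_k-E_{k+1},\qquad m_k=\frac1{|B_k|}\sum_{i\in B_k}v_i^k,\qquad r_k^2=\frac1q\sum_{i\in B_k}(v_i^k-m_k)^2 .$$

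If $\beta^k=0$, we set $r_k=0$ and keep the sequence constant. For $q=2$, the extreme entries of $v^k$ are $m_k\pm r_k$.

We first treat equidistant points, where the origin of the number three is easiest to see.

**Theorem 2** *If $q=2$ and $\kappa=1$, then $r_k\le4\cdot2^{-3(k+1)/n}r_0$ for all $k$. Hence $\rho^{n/2}\le1/8$.*

**Proof.** Here $v^k=\beta^k$, and iteration $k$ replaces both selected entries by $m_k$. The intervals $[m_k-r_k,m_k+r_k]$ are thus nested, so

$$r_s\ge r_u+|m_s-m_u|\quad\text{for }s\le u.\tag{4.1}$$

Assume $r_k>0$, and consider an index selected at iteration $t\le k$. Define its *age* as $\log_2(r_s/r_t)$ if it was last selected at iteration $s$, and as $\log_2(4r_0/r_t)$ if it was never selected before.

In the second case the age is at least 2. In the first case its value $m_s$ equals $m_t\pm r_t$, so (4.1) gives $r_s\ge2r_t$ and the age is at least 1. If the two indices were last selected at iterations $s\le u$, then $|m_s-m_u|=2r_t$, so $r_s\ge r_u+2r_t\ge4r_t$. In all cases the two ages add up to at least 3.

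The ages of a fixed index telescope to at most $\log_2(4r_0/r_k)$. Therefore $3(k+1)\le n\log_2(4r_0/r_k)$. The bound on $\rho$ follows from $E_k\le nr_k^2$. □

For $\kappa>1$ the intervals are not nested. A single entry can also drift across the whole interval while it is not selected, however small $\epsilon$ is, once $n$ is large. The main theorem shows that the rate nevertheless survives. Its proof uses four lemmas, which are given at the end of this section.

**Theorem 3** *There is an absolute constant $c_0$ such that, for all $k\ge0$,*

$$E_k\le1200\cdot8^{-(1-\delta)qk/n}E_0,\qquad\text{where }\delta=c_0\big(\sqrt\epsilon+(q/n)^{1/3}\big).\tag{4.2}$$

*If $q=2$, then (4.2) also holds with $\delta=c_0\,\epsilon\log(2+1/\epsilon)$, read as $0$ for $\epsilon=0$. In both cases $\rho^{n/q}\le8^{-(1-\delta)}$.*

**Proof.** Put $\theta=\epsilon+(q/n)^{2/3}$ for the first statement and $\theta=\epsilon$ for the second. In the second we may assume $\epsilon>0$, and afterwards let $\epsilon\downarrow0$. As $E_k$ is nonincreasing, (4.2) is trivial when $\delta\ge1$. Taking $c_0$ large, we may thus assume $\delta<1$ and $\epsilon\le\theta\le1/10$.

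*Windows.* Lemma 1 gives $\sum_kqr_k^2\le\kappa E_0$. Hence $r_k\to0$, and some $k_0<n/q$ satisfies $nr_{k_0}^2\le\kappa E_0$. Since (4.2) is trivial for $k<k_0$, fix $k\ge k_0$ with $E_k>0$.

Let $k_{t+1}$ be the first iteration after $k_t$ with $r_{k_{t+1}}\le(1-\theta)r_{k_t}$. *Window* $t$ consists of the iterations $k_t,\ldots,k_{t+1}-1$. Choose $T$ with $k_{T-1}\le k<k_T$; only the windows $t<T$ are considered. Write

$$V^t=v^{k_t},\quad M_t=m_{k_t},\quad R_t=r_{k_t},\quad z^t=\beta^{k_t}-\beta^{k_{t+1}},\quad N_t=q(k_{t+1}-k_t),$$

and let $S_t$ be the union of the working sets of window $t$. Finally, put $N=\sum_tN_t$ and $h=\log_2(R_0/R_{T-1})$. Note that $T\le1+h/\theta$.

*Pairs.* The *defect* of an ordered pair $(i,j)$ of indices in $S_t$ is

$$\xi_t(i,j)=\frac{|V_i^t-M_t-R_t|+|V_j^t-M_t+R_t|+|V_i^t-z_i^t-M_t|+|V_j^t-z_j^t-M_t|}{R_t}.$$

It measures how far the two entries are from moving from the ends of $[M_t-R_t,M_t+R_t]$ to its centre. Lemma 2 constructs a set $P_t$ of disjoint pairs in $S_t$ for which

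$$L_t\equiv N_t-2|P_t|+\sum_{(i,j)\in P_t}\xi_t(i,j)$$

is small.

*Visits.* A *visit* is a couple $(i,t)$ with $i\in S_t$. Its *predecessor* is the latest visit $(i,s)$ with $s<t$, if there is one. Its *age* $A(i,t)$ is $\log_2(R_s/R_t)$, or 3 if there is no predecessor. By telescoping,

$$\sum_{\text{visits}}A(i,t)\le n(h+3).\tag{4.3}$$

Let $z^{u,t}=z^u+\cdots+z^{t-1}$. Call a window $u<t$ *admissible* for $(i,t)$ if $R_u\le8R_t$ and $i$ is not visited strictly between $u$ and $t$. The *drift* of the visit is

$$\omega(i,t)=\max_{u\text{ admissible}}\frac{|((H-I)z^{u,t})_i|}{R_t},$$

or 0 if no window is admissible. We have $V^u-V^t=Hz^{u,t}$, and $z_i^{u,t}=z_i^u$ for admissible $u$. Thus

$$|V_i^t-(V_i^u-z_i^u)|\le\omega(i,t)R_t\quad\text{for admissible }u.\tag{4.4}$$

*Counting.* Combining (4.3), Lemma 4 and $2|P_t|\ge N_t-L_t$, we obtain

$$\tfrac32N\le n(h+3)+O\Big(\sum_tL_t+\sum_{\text{visits}}\omega(i,t)\Big).$$

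For the second statement, Lemmas 2 and 3 bound the last term by $O(\epsilon\log(1/\epsilon)N)$. For the first, they bound it by $O(\sqrt\theta N+qT)$, and $q/n\le\theta^{3/2}$ gives $qT\le\sqrt\theta\,n(h+3)$. In either case, for a suitable $c_0$,

$$h+3\ge\tfrac32(1-\delta)N/n.$$

By Lemma 1,

$$E_k\le E_{k_{T-1}}\le2nR_0^2\,4^{-h}\le128\kappa\,8^{-(1-\delta)N/n}E_0.$$

Since $N\ge q(k-k_0)\ge qk-n$ and $1024\kappa<1200$, (4.2) follows. □

We now prove the lemmas. The last three use the notation and the restrictions on $\theta$ from the proof above.

**Lemma 1** *Suppose $\beta^k\ne0$.*

1. *$\Delta_k=(d^k)^THd^k\ge qr_k^2/\kappa$.*
2. *If $B_k$ is full, then $|v_i^k-m_k|\le r_k$ for $i\notin B_k$, and $E_k\le nr_k^2$. Otherwise $E_k\le\|v^k\|^2\le2qr_k^2$.*
3. *If $e^Td=0$ and $d$ has at most $q$ nonzero entries, then $|d^Tv^k|\le\sqrt{2q}\,r_k\|d\|$.*

**Proof.** We drop the index $k$. The decrease $\Delta$ is the maximum of $2d^Tv-d^THd$ over a subspace, so it equals $d^THd$ at the maximizer. The trial vector $d_B=(v_B-me_B)/\kappa$ gives the inequality in part 1.

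Let $m\pm\tau$ be the means of $v$ over the upper and lower halves of $B$. Then $|B|\tau^2\le qr^2$, and all entries outside $B$ lie in $[m-\tau,m+\tau]$. As $e^Tv=0$,

$$E=v^TH^{-1}v\le\|v\|^2\le\|v-\nu e\|^2\quad\text{for every }\nu.$$

If $B$ is full, then $\tau\le r$ and we take $\nu=m$. If it is not, the first omitted pair is not violating, so all entries outside $B$ have a common value $\nu$. Then $\|v-\nu e\|^2=qr^2+|B|(\nu-m)^2\le2qr^2$. This proves part 2.

For full $B$, the sum of $(v_i-m)^2$ over any $q$ indices is at most $2qr^2$. Otherwise $\|v\|^2\le2qr^2$. Part 3 follows in both cases from the Cauchy–Schwarz inequality. □

**Lemma 2** *The decrease $D_t=E_{k_t}-E_{k_{t+1}}$ is at most $2N_tR_t^2$. There is a set $P_t$ of disjoint pairs in $S_t$ with $L_t=O(\sqrt\theta N_t+q)$, and with $L_t=O(\theta N_t)$ if $q=2$. If $P_t\ne\emptyset$, then $|V_i^t-M_t|\le R_t$ for all $i\notin S_t$.*

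**Proof.** Scale so that $R_t=1$, and write $S=S_t$, $z=z^t$ and $a=V^t-M_te$. Every iteration in the window has $r_k\ge1-\theta$. By Lemma 1,

$$D_t\ge(1-\theta)^2N_t/\kappa\ge(1-3\theta)N_t.\tag{4.5}$$

Let $B$ be the first working set of the window. If $B$ is not full, then $D_t\le2q$. So $N_t=O(q)$, and we take $P_t=\emptyset$. This case cannot occur for $q=2$.

Now let $B$ be full. Then $|a_i|\le1$ outside $B$, $\sum_Ba_i^2=q$ and $\sum_Ba_i=0$. The vector $z$ is supported on $S$ and has zero sum, so

$$D_t=2z^Ta-z^THz\le\sum_Sa_i^2-\sum_S(a_i-z_i)^2\le|S|\le N_t.$$

Together with (4.5), this gives

$$(N_t-|S|)+\sum_{S'}(1-a_i^2)+\sum_S(a_i-z_i)^2\le3\theta N_t,\tag{4.6}$$

where $S'=S\setminus B$. All terms on the left are nonnegative. For $q=2$ we have $|a_i|\le1$ for every $i$, and (4.6) also holds with $S'=S$.

*General $q$.* For $i\in S'$, let $\sigma_i=\pm1$ be a sign of $a_i$. Since $|a_i-\sigma_i|\le1-a_i^2$, (4.6) yields

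$$\sum_{S'}|a_i-\sigma_i|+\sum_S|a_i-z_i|\le\big(3\theta+\sqrt{3\theta}\big)N_t.\tag{4.7}$$

Because $\sum_Ba_i=\sum_Sz_i=0$,

$$\sum_{S'}\sigma_i=\sum_{S'}(\sigma_i-a_i)+\sum_S(a_i-z_i),$$

so (4.7) also bounds $|\sum_{S'}\sigma_i|$. Let $P_t$ consist of as many disjoint pairs $(i,j)$ in $S'$ with $\sigma_i=1$ and $\sigma_j=-1$ as possible. Their total defect is bounded by (4.7), and

$$N_t-2|P_t|=(N_t-|S|)+q+\Big|\sum_{S'}\sigma_i\Big|.$$

Hence $L_t=O(\sqrt\theta N_t+q)$.

*The case $q=2$.* Each step $d^k$ has an entry $\tau_k>0$ at an index $i_k$ and the entry $-\tau_k$ at an index $j_k$. From $2\kappa\tau_k^2\ge\Delta_k\ge2r_k^2/\kappa$ we get $\tau_k\ge1-2\theta$. Summing over the window, $2\sum\tau_k^2\le D_t\le N_t$, so the mean of the $\tau_k$ is at most 1. Therefore

$$\sum|\tau_k-1|\le2\sum\max(1-\tau_k,0)\le2\theta N_t.\tag{4.8}$$

Let $P_t$ consist of the pairs $(i_k,j_k)$ that share no index with another iteration of the window. An index used $p\ge2$ times contributes $p-1$ to $N_t-|S|$ and excludes at most $p\le2(p-1)$ iterations. Thus $N_t-2|P_t|\le12\theta N_t$.

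For $(i,j)=(i_k,j_k)\in P_t$ we have $z_i=-z_j=\tau_k\ge1/2$, and

$$(1-a_i^2)+(a_i-z_i)^2=(1-\tau_k)^2+2\tau_k(1-a_i)\ge|a_i-1|.$$

In the same way, the terms of $j$ in (4.6) are at least $|a_j+1|$. Since

$$\xi_t(i,j)\le2|a_i-1|+2|a_j+1|+2|\tau_k-1|,$$

(4.6) with $S'=S$ and (4.8) bound the total defect by $10\theta N_t$. □

**Lemma 3** *The total drift satisfies $\sum_{\text{visits}}\omega(i,t)=O(\epsilon\log(1/\theta)N)$.*

**Proof.** We first show that, for $s<u\le T$,

$$\|z^{s,u}\|^2\le5(D_s+\cdots+D_{u-1}).\tag{4.9}$$

Every iteration $k$ in the windows $s,\ldots,u-1$ has $r_k\ge R_u$. By Lemma 1,

$$|(d^k)^TV^u|\le\sqrt{2q}\,r_k\|d^k\|\le\sqrt{2\kappa}\,\Delta_k\le2\Delta_k.$$

Summing over $k$ and using $D_s+\cdots+D_{u-1}=2(z^{s,u})^TV^u+(z^{s,u})^THz^{s,u}$ gives (4.9).

For an integer $b$, let $J_b=\{t<T\mid2^b\le R_t<2^{b+4}\}$. This is an interval of at most $1+3/\theta$ windows. Put $\Lambda=1+\lceil\log_2(1+3/\theta)\rceil$. For each $p=0,\ldots,\Lambda-1$, cut $J_b$ into consecutive *blocks* of $2^p$ windows, the last possibly shorter. Every subinterval of $J_b$ is a disjoint union of at most $2\Lambda$ blocks. For a block $U$, write $z^U=\sum_{t\in U}z^t$.

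Consider the visits $(i,t)$ with $2^b\le R_t<2^{b+1}$. If $u$ attains the maximum in $\omega(i,t)$, then $\{u,\ldots,t-1\}\subset J_b$. For different visits of the same index, these intervals are disjoint. Split each interval into blocks and apply the Cauchy–Schwarz inequality. Using $\|H-I\|\le\epsilon$, (4.9) and Lemma 2, the sum over these visits satisfies

$$\sum\omega(i,t)^2\le\frac{2\Lambda}{4^b}\sum_U\|(H-I)z^U\|^2\le\frac{10\Lambda^2\epsilon^2}{4^b}\sum_{t\in J_b}D_t=O\Big(\Lambda^2\epsilon^2\sum_{t\in J_b}N_t\Big).$$

Each window belongs to four of the sets $J_b$. Hence the sum of $\omega^2$ over all visits is $O(\Lambda^2\epsilon^2N)$. There are at most $N$ visits, so another application of Cauchy–Schwarz finishes the proof. □

**Lemma 4** *The total age satisfies*

$$\sum_{\text{visits}}A(i,t)\ge3\sum_t|P_t|-O\Big(\sum_tL_t+\sum_{\text{visits}}\omega(i,t)\Big).$$

**Proof.** Regard $\pi=(i,j)\in P_t$ as consisting of the visits $(i,t)$ and $(j,t)$. A *parent* of $\pi$ is a pair containing the predecessor of one of them. Put

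$$\zeta(\pi)=\xi_t(i,j)+\omega(i,t)+\omega(j,t),$$

and let $Z(\pi)$ be the sum of $\zeta$ over $\pi$, its parents and their parents. A pair is a parent of at most two pairs, so $\sum_\pi Z(\pi)\le7\sum_\pi\zeta(\pi)$.

Call $\pi$ *regular* if every predecessor of a visit in $\pi$, or in a parent of $\pi$, belongs to some pair. At most $\sum_tL_t$ visits belong to no pair, and each makes at most three pairs irregular. As ages are nonnegative, it suffices to prove

$$A(i,t)+A(j,t)\ge3-O(Z)\quad\text{for regular }\pi,\text{ where }Z=Z(\pi).\tag{4.10}$$

We may assume that both ages are below 3. The two visits then have predecessors, in windows $s\le u$. Replacing $\beta$ by $-\beta$ reverses all pairs, so we may assume that $s$ belongs to $i$ and $u$ to $j$. Scale so that $R_t=1$. Then $1\le R_w<8$ for $s\le w\le t$. We write $\approx$ for equality up to $O(Z)$.

Let $\hat\pi\in P_w$ be $\pi$ or one of its parents, and let $g$ be an index of $\hat\pi$. Let $s\le w'<w$ with $P_{w'}\ne\emptyset$, and suppose that $g$ is not visited strictly between $w'$ and $w$. Then $w'$ is admissible for $(g,w)$, and (4.4) has two consequences.

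(a) If $g\in S_{w'}$, then $V_g^w\approx M_{w'}$. Indeed, by regularity the visit $(g,w')$ lies in a pair, whose defect is at most $Z$.

(b) If $g\notin S_{w'}$, then $|V_g^w-M_{w'}|\le R_{w'}+O(Z)$. This follows from $z_g^{w'}=0$ and Lemma 2.

The two entries of $V^w$ indexed by $\hat\pi$ are $\approx M_w\pm R_w$. Suppose that $w'\ge s$ is the last window before $w$ to visit an index of $\hat\pi$. Then $P_{w'}\neq\emptyset$ by regularity. Fact (a) applies to one index, and (a) or (b) to the other. Hence

$$R_{w'}\ge2R_w-O(Z).\tag{4.11}$$

For $\hat\pi=\pi$, this gives $R_u\ge2-O(Z)$. Also, by (a),

$$M_s-M_u\approx V_i^t-V_j^t\approx2.$$

If $s=u$, then $Z$ is bounded below by a positive absolute constant, and (4.10) is trivial. So let $s<u$, and let $(i',j')\in P_u$ be the parent containing $j$.

If $i'$ or $j'$ is visited in one of the windows $s,\ldots,u-1$, then (4.11) for this parent gives

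$$R_s\ge2R_u-O(Z)\ge4-O(Z).$$

Otherwise, (b) with $g=j'$, $w=u$ and $w'=s$ gives

$$R_s\ge M_s-V_{j'}^u-O(Z)\ge M_s-M_u+R_u-O(Z)\ge4-O(Z).$$

Since $\log_2$ is Lipschitz on $[1,\infty)$, we conclude that $\log_2R_s+\log_2R_u\ge3-O(Z)$. This is (4.10). □

# 5 Some Practical Considerations

Consider the RBF kernel $K_{ij}=\exp(-\gamma\|x_i-x_j\|^2)$ on distinct points from two classes, with $C>2$. As $\gamma\to\infty$, we have $K\to I$, and the optimum tends to $\alpha_i=1-y_i\,e^Ty/l\in(0,2)$. For large $\gamma$ all variables are therefore free, and Theorem 3 gives, for SMO,

$$\limsup_{\gamma\to\infty}\rho^{l/2}\le\tfrac18 .$$

Compared with the factor $1-2/l$, the guaranteed number of iterations per digit falls by a factor of about $\ln8\approx2.08$.

Assumption 2 is spectral, and is much weaker than asking for small off-diagonal row sums. This matters for high-dimensional data, which tend to be nearly equidistant (Hall et al., 2005). For example, independent standard Gaussian vectors in dimension $d\gg l$ give a linear kernel with $\epsilon=O(\sqrt{l/d})$ with high probability (Davidson and Szarek, 2001). That kernel is typically diagonally dominant only when $d$ is at least of order $l^2$.

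For $q=2$, define $m_k\pm r_k$ directly as the extreme entries of $v^k$. The proof of the $q=2$ bound then uses only two properties of the method: the sub-problem is solved exactly, and $\Delta_k\ge2r_k^2/\kappa$. On the reduced problem, the bound therefore holds for every pair selection that decreases $f$ at least as much as the maximal violating pair. This includes the second-order rule of LIBSVM (Fan et al., 2005).

In practice the method starts from $\alpha=0$. On equidistant data the entire run can then be described. Let $l_+$ be the number of positive labels, with $0<l_+<l$, and let $\sigma_j$ be the distance from $2^jl_+$ to the nearest multiple of $l$.

**Theorem 4** *Let $K=(1-a)I+aee^T$ with $0\le a<1$, and let $C>2/(1-a)$, $q=2$ and $\alpha^0=0$. For each $j\ge0$, exactly $\sigma_j$ iterations have maximal violation $2^{1-j}$, and there are no other iterations. Hence the method terminates if and only if $l_+/l$ is a dyadic rational. Otherwise*

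$$\rho^{l/2}=2^{-l/\bar\sigma},$$

*where $\bar\sigma$ is the mean of the eventually periodic sequence $\sigma_j$ over its period.*

**Proof.** As $y^T\alpha=0$, we have $-y_i\nabla f(\alpha)_i=y_i(1-(1-a)\alpha_i)$. These values start at $y_i$. While they lie in $[-1,1]$, the variables satisfy $0\le\alpha_i<C$. An index missing from $I_{up}$ then has value $-1$, and one missing from $I_{low}$ has value $1$. So the bounds affect neither the selection nor the step, and each iteration averages a largest and a smallest value.

Suppose there are two values, at distance $2^{1-j}$, with multiplicities $\sigma_j\le l-\sigma_j$. This holds for $j=0$. The next $\sigma_j$ iterations average one copy of each. They leave two values at half the distance, with multiplicities $2\sigma_j$ and $l-2\sigma_j$. The smaller of these is $\sigma_{j+1}$, and it is zero exactly when all values agree.

This proves the count. The formula for $\rho$ follows from $2r_k^2\le E_k\le lr_k^2$. □

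Thus the condition number does not determine the speed, even when it equals one. With $l=1023$, the method gains exactly 3 bits of the objective error per pass if $l_+=341$, and about 10 bits if $l_+=512$. With $l=1024$, it reaches the exact optimum in finitely many iterations for every labelling.

# 6 Examples

We first show that Theorem 3 is sharp. The construction replicates Lin's three points and adds weights.

**Theorem 5** *Let $\kappa\ge1$ and $p=\lfloor2n/(3q)\rfloor\ge1$. There are a problem satisfying Assumptions 1 and 2, a starting point and a way of breaking ties for which*

$$\rho=\Big(\frac\kappa{\kappa+1}\Big)^{2/p}.$$

**Proof.** Take $l=n$ and three disjoint index sets $G_1,G_2,G_3$, each of size $pq/2$. Let $K$ be diagonal, with entries $\kappa$ on $G_3$ and 1 elsewhere. Let both labels occur and let $C>2$. The optimum is $\alpha_i^*=(1-b^*y_i)/K_{ii}$ with $|b^*|<1$, so all variables are free.

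Put $\lambda=\kappa/(\kappa+1)$. Choose $\beta^0$ so that $K\beta^0$ equals 1 on $G_1$, equals $-\lambda$ on $G_2\cup G_3$, and is zero elsewhere. Then $e^T\beta^0=0$, because $\lambda(1+1/\kappa)=1$. After multiplying $\beta^0$ by a small constant, which we suppress, no bound is ever reached.

Break ties in favour of $G_3$. An iteration then selects $q/2$ indices from $G_1$ and $q/2$ from $G_3$. It sets their entries of $K\beta$ to the common value

$$\frac{1-\lambda/\kappa}{1+1/\kappa}=\lambda^2\in(-\lambda,1).$$

After $p$ iterations, $K\beta$ equals $\lambda^2$ on $G_1\cup G_3$ and $-\lambda$ on $G_2$. This is $-\lambda$ times the initial vector, with $G_1$ and $G_2$ exchanged. Hence every $p$ iterations multiply the objective error by $\lambda^2$. □

By Theorems 3 and 5, the worst-case factor per pass tends to $1/8$ as $\kappa\to1$ and $q/n\to0$. For $q=2$ and any $n$ divisible by 3, it lies between

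$$\Big(\frac\kappa{\kappa+1}\Big)^3=\frac18+\frac{3\epsilon}{16}+O(\epsilon^2)\qquad\text{and}\qquad\frac18+O\big(\epsilon\log(2+1/\epsilon)\big).$$

The three-point example is also extremal in the opposite direction.

**Theorem 6** *Consider the reduced problem with $q=2$ and $\kappa=1$.*

1. *Every run that does not terminate has $1/4\le\rho\le64^{-1/n}$.*
2. *If $n$ is a power of two, the method terminates for almost every $\beta^0$. Otherwise it terminates for almost no $\beta^0$.*

**Proof.** Call the distinct values of $\beta^k$ its *levels*. If the two extreme levels have multiplicities $p\le p'$, call the next $p$ iterations a *phase*. A phase puts $2p$ entries at the midpoint and leaves $p'-p$ entries at one extreme.

The number of levels never increases from one phase to the next, and it decreases when $p=p'$. When $p<p'$, the range after the phase is at least half the range before it. Thus $r_{k+1}\ge r_k/2$ for all but finitely many $k$. With $E_k\ge2r_k^2$ and Theorem 2, this proves part 1.

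For almost every $\beta^0$ with zero sum, the entries satisfy no nontrivial rational linear relation whose coefficients sum to zero. Assume this independence. Each later entry is a convex combination of the initial ones with dyadic coefficients. It can equal their mean only if $1/n$ is dyadic. So termination requires $n$ to be a power of two.

Conversely, let $n$ be a power of two and suppose that the run is infinite. Each phase preserves the independence of the levels. So, between phases, no level equals the mean 0. As $\beta^k\to0$, every level eventually becomes extreme.

Let $g$ be the largest power of two dividing all multiplicities. It never decreases, so it is eventually a constant smaller than $n$. From then on, call a level *odd* if its multiplicity is an odd multiple of $g$. The number of odd levels is positive and even.

A phase with two odd extremes lowers this number by two, and any other phase preserves it. Eventually, therefore, the two extremes are never both odd. But a phase with exactly one odd extreme leaves an odd level at an extreme. So once one odd level has become extreme, an odd extreme persists until a second odd level becomes the other extreme. This is a contradiction. □

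The value $1/4$ is attained by the three-point example with all other entries of $\beta^0$ equal to zero. By Theorem 5, the value $64^{-1/n}$ is attained whenever 3 divides $n$.

# 7 Discussion

Earlier rates for this method compare the decrease in one iteration with the current error. Our proof instead measures how far the method must progress before an index can be selected again. Nutini et al. (2015) also look across iterations to improve the Gauss–Southwell rate, but they use sparsity and unequal curvatures in unconstrained problems. Here the value $1/8$ comes from the equality constraint. Without it, the case $K=I$ would be solved in one pass.

Some ingredients are classical. The block decomposition in Lemma 3 is that of the Rademacher–Menshov inequality. The rule $(p,p')\mapsto(2p,p'-p)$ and its parity argument are familiar from water-pouring puzzles; see *Fair balancing of numbers under the doubling rule* (2026) for freely chosen moves. The power-of-two condition in Theorem 6 parallels a result of Chatterjee et al. (2022) for random pairs.

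Theorem 3 improves on earlier bounds only when $\kappa$ is near one and, for $q>2$, when $q/n$ is small. We have not computed $c_0$. Like Theorem 1, the result describes the iterations after the bounded variables have settled. We do not know whether the logarithm in the bound for $q=2$ can be removed, nor the exact worst-case rate for a fixed $\kappa>1$.
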